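# On the tractability of multivariate integration: a short proof by random test sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a probability measure on $\mathbb R^q$. Mhaskar proved explicit bounds for the error of quasi-Monte Carlo integration with respect to $\mu$, for mixtures of characteristic functions of cells, ellipsoids in an absolute norm, spherical caps, and strips. We give a short proof of all these bounds, with the original constants. We construct no finite cover. Instead, we draw one test set at random, and read off from a ratio of volumes the probability that it fits a given set closely. For cells, the continuity and decay conditions on $\mu$ can be replaced by continuity of the marginals. For caps, the dependence on the norm disappears.

*MSC:* 65D30; 41A55; 11K38

*Keywords:* Tractability; Discrepancy; Quasi-Monte Carlo methods

## 1. Introduction

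Let $\mu$ be a Borel probability measure on $\mathbb R^q$, concentrated on a Borel set $Q$. The smallest worst-case error of an $n$-point equal-weight rule on a class $\mathscr F$ of integrands is

$$
\mathscr E_n(\mathscr F,\mu):=\inf_{\mathbf x_1,\dots,\mathbf x_n\in Q}\ \sup_{f\in\mathscr F}\Big|\int f\,d\mu-\frac1n\sum_{j=1}^n f(\mathbf x_j)\Big| .
$$

Tractability asks for a bound that grows polynomially with $q$ and decays as a power of $n$. The main theorems of Mhaskar [7, Theorems 3.1–3.3] give explicit bounds for four geometric classes, with no product structure assumed of $\mu$. The proof follows a method of Heinrich, Novak, Wasilkowski and Woźniakowski [4]. A finite one-sided cover is built and counted for each of the four classes, two of the covers are extended to unbounded sets, and Bennett's inequality is combined with a union bound.

To our knowledge, no other published argument gives all these results. For cells and strips, Vapnik–Chervonenkis theory yields the better order $\sqrt{q/n}$, but it uses deep inequalities for empirical processes, and its constants are unspecified [4] or large [1]. Convexity alone does not make that theory applicable to general norms, since the translates of a convex body can have infinite VC dimension [8]. For anchored cells and Lebesgue measure, much sharper constants come from refined covers and chaining; see Suzuki [9].

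Our aim is to prove Mhaskar's theorems without covers. Suppose that a random set $T$ has probability at least $1/N$ of fitting any given set of the class closely from the inside, and likewise from the outside. Choose nodes that measure $T$ accurately except with probability less than $1/N$. Then every set of the class is squeezed between two accurately measured sets. It remains to choose $T$, and in each case uniformly distributed parameters will do. The main point is to describe a cell by the *masses* removed by its successive faces, rather than by the positions of the faces. Bounded and unbounded cells are then treated together, and the parameters of $\mu$ play no role. Caps and strips become two instances of one proposition. Beyond basic measure theory, we use only Hoeffding's bound for the binomial distribution.

Several ingredients have earlier sources. Averaging over test sets in place of a union bound occurs in the passage from $L^p$ to $L^\infty$ discrepancy [3,4], in PAC-Bayesian bounds [6], and, in the form closest to ours, in the fractional covers of [2]. Cutting out a cell face by face goes back to the tolerance regions of Wald [11] and Tukey [10], and comparing volumes of balls is the usual way to estimate the size of nets. From [7] we keep the squeezing argument, the passage to mixtures, a form of the inclusion (4.3), and the volume estimate and truncation for strips. All of these are proved below.

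Section 2 contains the definitions, Section 3 the statements, and Section 4 the proofs.

## 2. Preparatory concepts

### 2.1. Measures

Throughout, $\mu$ is a probability measure and $\lambda_q$ is Lebesgue measure. The *continuity condition* with parameters $M,\gamma>0$ is

$$
\mu(A)\le (M\lambda_q(A))^\gamma\quad\text{for all Borel sets }A. \tag{2.1}
$$

It implies that hyperplanes are $\mu$-null. It also forces $\gamma\le1$. Indeed, cutting a unit cube into $k$ equal slabs shows that its measure is at most $k(M/k)^\gamma$, which would tend to $0$ if $\gamma>1$.

The *decay condition* with parameters $L,\beta\ge0$ is

$$
\mu\big(\mathbb R^q\setminus[-L\delta^{-\beta},L\delta^{-\beta}]^q\big)\le\delta,\qquad 0<\delta\le1. \tag{2.2}
$$

### 2.2. Geometrical concepts

Operations and inequalities on vectors act componentwise, and $t^+:=\max(t,0)$. Let $\|\cdot\|$ be an absolute norm, that is, a norm invariant under sign changes of the coordinates. If $|\mathbf x|\le|\mathbf y|$, then $\mathbf x$ is a convex combination of sign changes of $\mathbf y$, so $\|\mathbf x\|\le\|\mathbf y\|$. Write $\tau$ for the volume of the unit ball, $\mathbb S$ for the unit sphere, and

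$$
\kappa_1:=1/\min_i\|\mathbf e_i\|,\qquad \kappa_2:=\|(1,\dots,1)\|.
$$

Then $\|\mathbf x\|\le\kappa_2\|\mathbf x\|_\infty$ and $\kappa_1\kappa_2\ge1$. *Ellipsoids* and *caps* are the sets

$$
E(\mathbf y,\mathbf r):=\{\mathbf y+\mathbf r\mathbf u:\|\mathbf u\|\le1\}\quad(\mathbf r\ge0),\qquad 
K(\mathbf y,r):=\{\mathbf x\in\mathbb S:\|\mathbf x-\mathbf y\|\le r\}\quad(\mathbf y\in\mathbb S).
$$

We put $E(\mathbf y,\mathbf r):=\emptyset$ if some $r_i<0$, so that its volume is always $\tau\prod_i r_i^+$. A *cell* is a product of closed intervals, bounded or not. A *strip* is a set $\{\mathbf x:a\le\mathbf x\cdot\mathbf y\le b\}$ with $\|\mathbf y\|_2=1$. The volume of the Euclidean unit ball of $\mathbb R^{q-1}$ is denoted by $v$, with $v=1$ if $q=1$.

### 2.3. Function classes

We identify sets with their characteristic functions, and adjoin the constant function $1$ to each of the following classes.

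* $\mathscr B(R,R_1)$ consists of the ellipsoids with $\mathbf y\in[-R,R]^q$ and $\mathbf r\in[0,R_1]^q$.
* $\mathscr R(R,R_1)$ is the same class for the norm $\|\cdot\|_\infty$, and $\mathscr R(\infty,\infty)$ consists of all cells.
* $\mathscr K$ consists of all caps.
* $\mathscr S(R)$ consists of the intersections of strips with $\{\|\mathbf x\|_2\le R\}$, and $\mathscr S(\infty)$ of all strips.

The *generalized convex hull* $\operatorname{conv}(\mathscr F)$ consists of the mixtures $\int\Phi(\cdot,t)\,d\sigma(t)$, where $\Phi$ is jointly measurable, each $\Phi(\cdot,t)$ is in $\mathscr F$, and $\sigma$ is a signed measure of total variation at most $1$.

## 3. Tractability of integration

Put

$$
G:=\frac4{3\log3-2}>3,\qquad \Delta_n(\kappa,B):=2\sqrt{\frac Gn\Big(B+\frac\kappa2\log\frac n{GB}\Big)}.
$$

The following are Theorems 3.1–3.3 of [7]. The constants $B$ equal those in formulas (5.10), (5.15), (5.12), (5.17), (5.20) and (5.22) there, with the factors regrouped. *Each estimate is asserted for every integer $n\ge GB$.*

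**Theorem 3.1.** *Let $\mu$ satisfy (2.1), and let $0<R,R_1<\infty$.*

(a) *Put $P:=2qM(4R_1)^{q-1}$ and $e^B:=2(32P^2RR_1)^q$. If $P\min(3R_1/4,R)\ge1$, then*

$$
\mathscr E_n(\operatorname{conv}(\mathscr R(R,R_1)),\mu)\le\Delta_n(2q/\gamma,B).
$$

(b) *Put $P:=qM\tau(2R_1)^{q-1}$, $C:=1+\kappa_2+\kappa_2R_1$ and $e^B:=2(128P^3C^2RR_1)^q$. If $P\min(1,3R_1/4,C\sqrt R)\ge1$, then*

$$
\mathscr E_n(\operatorname{conv}(\mathscr B(R,R_1)),\mu)\le\Delta_n(3q/\gamma,B).
$$

(c) *Let $\mu$ also satisfy (2.2). Put $P:=qM(2^{2+\beta}L)^q$ and $e^B:=2^{(3+2/\gamma)q+2}P^{2q}$. If $P\ge2$, then*

$$
\mathscr E_n(\operatorname{conv}(\mathscr R(\infty,\infty)),\mu)\le\Delta_n(2q(\beta q+1/\gamma),B).
$$

Our proof gives more for cells. If $\mu$ merely vanishes on all hyperplanes $\{x_i=t\}$, then

$$
\mathscr E_n(\operatorname{conv}(\mathscr R(\infty,\infty)),\mu)\le\Delta_n(q/2,\,q\log2),\qquad n\ge Gq\log 2. \tag{3.1}
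$$

**Theorem 3.2.** *Let $M_1\ge1$ and $\gamma_1>0$. Let $\mu$ be concentrated on $\mathbb S$ and satisfy*

$$
\mu\big(K(\mathbf y,r)\setminus K(\mathbf y,\rho)\big)\le(M_1(r-\rho))^{\gamma_1},\qquad \mathbf y\in\mathbb S,\quad r\ge\rho\ge0. \tag{3.2}
$$

*With $e^B:=8q(\kappa_1\kappa_2)^{q-1}(7M_1)^q$, we have*

$$
\mathscr E_n(\operatorname{conv}(\mathscr K),\mu)\le\Delta_n(q/\gamma_1,B).
$$

The proof works for any norm, and with the smaller constant $e^B=(7M_1)^q$.

**Theorem 3.3.** *Let $\mu$ satisfy (2.1), and let $0<R<\infty$.*

(a) *If $2MvR^q\ge1$ and $e^B:=16(14\sqrt q\,MvR^q)^{q+1}$, then*

$$
\mathscr E_n(\operatorname{conv}(\mathscr S(R)),\mu)\le\Delta_n((q+1)/\gamma,B).
$$

(b) *Let $\mu$ also satisfy (2.2). If $2^{\beta q+1}MvL^q\ge1$ and $e^B:=32\big(14Mvq^{(q+1)/2}L^q2^{q\beta+1/\gamma}\big)^{q+1}$, then*

$$
\mathscr E_n(\operatorname{conv}(\mathscr S(\infty)),\mu)\le\Delta_n((q+1)(q\beta+1/\gamma),B).
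$$

## 4. Proofs

A *random set* is a set $T=T(\omega)\subseteq\mathbb R^q$ depending on a random vector $\omega$, such that $\{(\omega,\mathbf x):\mathbf x\in T(\omega)\}$ is Borel. We call $T$ a *$(\delta,N)$-guess* for a class $\mathscr A$ of Borel sets if, for every $A\in\mathscr A$, each of the statements

$$
T\subseteq A\ \text{ and }\ \mu(A\setminus T)\le\delta;\qquad\qquad T\supseteq A\ \text{ and }\ \mu(T\setminus A)\le\delta \tag{4.1}
$$

holds on an event of probability at least $1/N$. The adjoined constant function is integrated exactly by every rule, so it need not be guessed.

**Lemma 4.1.** *Let $\kappa>0$ and $B\ge\log2$. Suppose that for every $\delta\in(0,1/2)$ the class $\mathscr A$ has a $(\delta,N)$-guess with*

$$
N\le\Lambda^4,\qquad\text{where }\Lambda:=e^B\delta^{-\kappa}.
$$

*Then $\mathscr E_n(\operatorname{conv}(\mathscr A),\mu)\le\Delta_n(\kappa,B)$ for $n\ge GB$.*

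**Proof.** Put $\delta:=\Delta_n(\kappa,B)/2$, and let $\nu(A)$ be the proportion of the nodes $\mathbf x_1,\dots,\mathbf x_n$ that lie in $A$. It suffices to find nodes with

$$
|\nu(A)-\mu(A)|\le2\delta,\qquad A\in\mathscr A, \tag{4.2}
$$

because integration against $\sigma$ and Fubini's theorem extend this bound to mixtures. If $\delta\ge1/2$, any nodes will do, so let $\delta<1/2$. Since $\delta^2\ge GB/n$,

$$
n\delta^2=G\Big(B+\frac\kappa2\log\frac n{GB}\Big)\ge G\log\Lambda .
$$

Draw the nodes independently from $Q$ according to $\mu$, and call a set $D$ *bad* if $|\nu(D)-\mu(D)|>\delta$. Hoeffding's inequality [5] states that a fixed Borel set is bad with probability at most $2e^{-2n\delta^2}$. By Fubini's theorem, we can therefore fix nodes for which, with only the guess $T$ random,

$$
\operatorname{Prob}(T\text{ is bad})\le2e^{-2n\delta^2}\le2\Lambda^{-6}<1/N .
$$

Given $A\in\mathscr A$, each event in (4.1) thus contains an outcome for which $T$ is not bad. Call the two resulting sets $T_-\subseteq A\subseteq T_+$. Then

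$$
\mu(A)-2\delta\le\mu(T_-)-\delta\le\nu(T_-)\le\nu(A)\le\nu(T_+)\le\mu(T_+)+\delta\le\mu(A)+2\delta,
$$

which is (4.2). $\square$

From now on, $0<\delta<1/2$. Theorem 3.1 rests on one guess for cells and one for ellipsoids.

**Proposition 4.1.** *If $\mu$ vanishes on all hyperplanes $\{x_i=t\}$, then the class of all cells has a $(\delta,(4/\delta)^{2q})$-guess.*

**Proof.** Let $d:=2q$, and let $\ell_1,\dots,\ell_d$ be the functions $\pm x_1,\dots,\pm x_q$. Choose $\mathbf s$ uniformly in $\{\mathbf s\in\mathbb R^d:\|\mathbf s\|_1\le2\}$. Starting from $T_0:=\mathbb R^q$, we cut off mass $s_i$ in the direction $\ell_i$, for $i=1,\dots,d$ in turn. Precisely, with $\inf\emptyset=\infty$, let

$$
m_i(t):=\mu(T_{i-1}\cap\{\ell_i>t\}),\qquad t_i:=\inf\{t\in\mathbb R:m_i(t)\le s_i\},\qquad T_i:=T_{i-1}\cap\{\ell_i\le t_i\},
$$

and put $T:=T_d$. The function $m_i$ decreases continuously from $\mu(T_{i-1})$ to $0$. Thus, for real $t$, we have $t_i\le t$ exactly when $m_i(t)\le s_i$, which shows inductively that each $t_i$ is Borel in $\mathbf s$. Also, step $i$ removes mass $\min(s_i^+,\mu(T_{i-1}))$, so $\mu(T)=(1-\sum_i s_i^+)^+$.

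Write a given cell as $A=A_d$, where $A_0:=\mathbb R^q$ and $A_i:=A_{i-1}\cap\{\ell_i\le c_i\}$ with $c_i\in(-\infty,\infty]$. Let $a_i:=\mu(A_{i-1}\setminus A_i)$. Then $\mu(A)=1-\sum_i a_i$, and hence

$$
|\mu(T)-\mu(A)|\le\|\mathbf s-\mathbf a\|_1 .
$$

If $s_i>a_i$ for all $i$, then $T\subseteq A$. Indeed, $T_{i-1}\subseteq A_{i-1}$ gives $m_i(c_i)\le a_i<s_i$, so $t_i\le c_i$ and $T_i\subseteq A_i$.

If $s_i<a_i$ for all $i$, then $T\supseteq A$. Indeed, $T_{i-1}\supseteq A_{i-1}$ gives $m_i(c_i)\ge a_i>s_i$, so $t_i\ge c_i$ and $T_i\supseteq A_i$.

Each statement in (4.1) therefore holds on one orthant of the $\ell^1$-ball of radius $\delta$ about $\mathbf a$. As $\|\mathbf a\|_1\le1$, this orthant has probability $2^{-d}(\delta/2)^d=(\delta/4)^{2q}$. $\square$

**Proposition 4.2.** *Under the hypotheses of Theorem 3.1(b), the class $\mathscr B(R,R_1)$ has a $(\delta,N)$-guess with $N=(24P^3C^2RR_1)^q\delta^{-3q/\gamma}$.*

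**Proof.** Put $h:=\delta^{1/\gamma}/(2P)\le R_1/2$ and $\xi:=h^2/(2\kappa_2R_1)$. We have

$$
E(\mathbf y,\mathbf r)\subseteq E(\mathbf z,\mathbf s)\qquad\text{if }\ \mathbf r\le R_1,\quad \mathbf s\ge\mathbf r+h,\quad\|\mathbf y-\mathbf z\|_\infty\le\xi. \tag{4.3}
$$

Indeed, we may assume $\mathbf r\ge0$, and then for $\|\mathbf u\|\le1$,

$$
\Big\|\frac{\mathbf y+\mathbf r\mathbf u-\mathbf z}{\mathbf s}\Big\|\le\frac{R_1}{R_1+h}+\frac{\kappa_2\xi}h=\frac{R_1}{R_1+h}+\frac h{2R_1}\le1 .
$$

Let $T:=E(\mathbf z,\mathbf s)$, with $(\mathbf z,\mathbf s)$ uniform in $[-R,R]^q\times[-R_1,2R_1]^q$. Given $A=E(\mathbf y,\mathbf r)$ in the class, consider the two events

$$
\|\mathbf z-\mathbf y\|_\infty\le\xi,\qquad \pm(\mathbf s-\mathbf r)\in[h,2h]^q .
$$

By (4.3), $T\supseteq A$ on one and $T\subseteq A$ on the other. On $[-R_1,2R_1]^q$, the volume $\tau\prod_i s_i^+$ is Lipschitz for $\|\cdot\|_\infty$ with constant $q\tau(2R_1)^{q-1}=P/M$. So on either event $T$ and $A$ differ by a set of volume at most $2hP/M=\delta^{1/\gamma}/M$, whose measure is at most $\delta$ by (2.1).

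Each event has probability at least $(h/(3R_1))^q\min(1,\xi/(2R))^q$. This is at least $1/N$, because $4\kappa_2R_1\le C^2$ and $P^2C^2R\ge1$ give

$$
3R_1/h=6PR_1\delta^{-1/\gamma},\qquad \max(1,2R/\xi)\le4P^2C^2R\,\delta^{-2/\gamma}.\qquad\square
$$

**Proof of Theorem 3.1.** Apply Lemma 4.1. In parts (a) and (c) we have $e^B\ge32^q$, and $\kappa\ge2q$ since $\gamma\le1$. Hence Proposition 4.1 gives $N=16^q\delta^{-2q}\le\Lambda$. In part (b), Proposition 4.2 gives $N\le\Lambda$ directly. For (3.1), Proposition 4.1 gives $N=\Lambda^4$. $\square$

A single further guess serves for both caps and strips.

**Proposition 4.3.** *Let $X\subseteq\mathbb R^q$ be Borel, $\|\cdot\|$ any norm, $W\ge1$ and $\gamma>0$. Let $f_{\mathbf z}$, $\mathbf z\in\mathbb R^q$, be continuous real functions on $X$ with $|f_{\mathbf z}-f_{\mathbf y}|\le\|\mathbf z-\mathbf y\|$. Suppose that whenever $\|\mathbf y\|=1$, we have $|f_{\mathbf y}|\le1$ and*

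$$
\mu\{\mathbf x\in X:f_{\mathbf y}(\mathbf x)\in I\}\le(W\lambda_1(I))^\gamma\quad\text{for all intervals }I. \tag{4.4}
$$

*Then the sets $A(\mathbf y,a,b):=\{\mathbf x\in X:a\le f_{\mathbf y}(\mathbf x)\le b\}$ with $\|\mathbf y\|=1$ have a $(\delta,N)$-guess with $N=(4W\delta^{-1/\gamma})^{2q+4}$.*

**Proof.** Let $T:=A(\mathbf z,a',b')$, with $(\mathbf z,a',b')$ uniform in $\{\|\mathbf z\|\le2\}\times[-2,2]^2$. Put $\varepsilon:=\delta^{2/\gamma}/(3W)\le1/3$. Any set of the class can be written as $A=A(\mathbf y,a,b)$ with $a,b\in[-1,1]$, where $a>b$ is allowed. If $\|\mathbf z-\mathbf y\|\le\varepsilon$, then

$$
\begin{aligned}
a-a',\ b'-b\in[\varepsilon,2\varepsilon]\quad&\Longrightarrow\quad A\subseteq T\subseteq A(\mathbf y,a-3\varepsilon,b+3\varepsilon),\\
a'-a,\ b-b'\in[\varepsilon,2\varepsilon]\quad&\Longrightarrow\quad A\supseteq T\supseteq A(\mathbf y,a+3\varepsilon,b-3\varepsilon).
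\end{aligned}
$$

In either case, (4.4) shows that $T$ and $A$ differ by a set of measure at most $2(3W\varepsilon)^\gamma=2\delta^2\le\delta$. Each case has probability $(\varepsilon/2)^q(\varepsilon/4)^2\ge(\varepsilon/4)^{q+2}\ge1/N$. $\square$

**Proof of Theorem 3.2.** Every $\mathbf x\in\mathbb S$ lies in $K(-\mathbf x,2)\setminus K(-\mathbf x,\rho)$ for all $\rho<2$. By (3.2), $\mu$ has no atoms, and in particular $q\ge2$. The distribution function $r\mapsto\mu(K(\mathbf y,r))$ therefore vanishes for $r\le0$, and its Hölder estimate (3.2) holds on all of $\mathbb R$.

Proposition 4.3 now applies with $X=\mathbb S$, $f_{\mathbf y}(\mathbf x)=\|\mathbf x-\mathbf y\|-1$, $W=M_1$ and $\gamma=\gamma_1$. The caps are the sets $A(\mathbf y,-1,r-1)$. Since $\Lambda\ge(7M_1\delta^{-1/\gamma_1})^q$ and $2q+4\le4q$, we have $N\le\Lambda^4$, and Lemma 4.1 applies. $\square$

**Proof of Theorem 3.3.** (a) Take the Euclidean norm, $X=\{\|\mathbf x\|_2\le R\}$, $f_{\mathbf y}(\mathbf x)=\mathbf x\cdot\mathbf y/R$ and $W=2MvR^q\ge1$. The set in (4.4) lies in a cylinder of volume $vR^q\lambda_1(I)$, so (4.4) follows from (2.1). Since $\Lambda=16(7\sqrt q\,W\delta^{-1/\gamma})^{q+1}$, Proposition 4.3 gives $N\le\Lambda^3$, and Lemma 4.1 applies.

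(b) Given $\delta$, define $X$ and $W$ as in (a) with $R:=\sqrt q\,L(\delta/2)^{-\beta}$. Then $W\ge2^{\beta q+1}MvL^q\ge1$, and $\mu(\mathbb R^q\setminus X)\le\delta/2$ by (2.2). Take the guess for $\mathscr S(R)$ with $\delta/2$ in place of $\delta$, and adjoin $\mathbb R^q\setminus X$ to it if an independent fair coin shows heads. The result is a $(\delta,N)$-guess for $\mathscr S(\infty)$, and we have

$$
N=2\big(4W(\delta/2)^{-1/\gamma}\big)^{2q+4},\qquad \Lambda=32\big(7\sqrt q\,W(\delta/2)^{-1/\gamma}\big)^{q+1}.
$$

Again $N\le\Lambda^3$, and Lemma 4.1 completes the proof. $\square$
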